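# Modified Policy Iteration for Nondegenerate Diffusion Games: Convergence Independent of the Mesh

Claude

*Autonomous unpublished manuscript*

We consider the zero-sum Markov games obtained by discretizing, with mesh $h$, a nondegenerate diffusion game on a torus. The coefficients are Lipschitz, and both players may control the drift and the diffusion. The starting vectors are assumed to converge uniformly and to satisfy a one-sided bound on the residual. We prove that each iteration of *Van der Wal's* algorithm then replaces $m+1$ successive approximations, with a total error that tends to zero with $(m+1)h^2$, however large $m$ is. In the discounted case, a given accuracy is thus reached with a number of policy improvements independent of the mesh. The implicit scheme with one improvement per time step also converges to the viscosity solution, with no stability restriction. Examples show that the result fails for degenerate diffusions, and also when the strategies of both players are frozen.

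## 1. Introduction and Notation

The expensive part of the classical methods for Markov games is the solution of one matrix game in every state. Modified policy iteration does this once and then applies $m$ cheap evaluation steps. *Ohno and Zdrzałka* [17] examined two versions. Algorithm A′, due to *Van der Wal* [22], freezes the strategy of one player, and their algorithm B′ freezes both. They proved that A′ converges from every starting point, and that B′ converges for small discount factors $\beta$. They left open how $m$ affects the speed. Later global bounds, such as [18], give the factor $\beta$ per iteration whatever $m$ is, and so show no gain over successive approximation.

The question is particularly acute for discretized diffusion games, where $1-\beta$ is of order $h^2$. The general bounds then require about $h^{-2}$ improvement steps. One would like to freeze a strategy for a small time $\tau=(m+1)h^2$ that does not depend on $h$. The resulting scheme is in general neither monotone nor continuous, so the convergence theorem of *Barles and Souganidis* [2] does not apply.

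We prove that such freezing is legitimate for nondegenerate games on a torus, under condition (5) below on the starting vectors. Neither convexity nor smoothness of the solution is required, and the control of the diffusion need not be small. Section 2 describes the algorithms and earlier work, and Section 3 contains two estimates for Markov chains. In Section 4 we show that a frozen strategy can be appreciably wrong only on a small set of states and times, or where the iterates decrease rapidly. Section 5 gives the convergence theorem, an algebraic rate in two special cases, and two counterexamples.

We now define the game. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $1/h$ be an integer, and take $S=h\mathbb Z^d/\mathbb Z^d$ as the state space. Let $Z\subset\mathbb Z^d$ be a finite set containing $0$ and the vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_d$. The maximizer $P_1$ and the minimizer $P_2$ choose actions $k$ and $l$ from fixed finite sets. In state $x$, player $P_1$ receives $h^2r^{kl}(x)$, and the system moves to $x+hz$, $z\in Z$, with probability $a_z^{kl}(x)+hb_z^{kl}(x)$. The discount factor is $\beta=1-\rho h^2$, where $\rho\ge0$. The functions $a_z^{kl},b_z^{kl},r^{kl}$ are Lipschitz on $\mathbb T$, and

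$$\sum_z a_z^{kl}=1,\qquad \sum_z z\,a_z^{kl}=0,\qquad \sum_z b_z^{kl}=0, \tag{1}$$

$$a_z^{kl}\ge\nu>0\quad\text{for all }z\in Z\text{ and all }k,l. \tag{2}$$

Condition (2) is what we mean by nondegeneracy.

As in [17], $L(f,g)v$ is the expected reward plus the discounted expected value of $v$ after one step under the mixed strategies $f,g$. We put

$$U_gv=\max_fL(f,g)v,\qquad Uv=\min_gU_gv,\qquad Y(v)=\{g:U_gv=Uv\}.$$

The norm $\|\cdot\|$ is the maximum norm on $S$. For $\rho>0$, the value of the game $v_\beta$ is the fixed point of $U$ [21].

The limiting Isaacs equation is

$$\partial_tV=F[V]:=\operatorname{Val}\Big[\sum_z\big(\tfrac12a_z^{kl}\,z^{\mathsf T}D^2V\,z+b_z^{kl}\,z\cdot DV\big)+r^{kl}\Big]-\rho V,\qquad V(\cdot,0)=V_0, \tag{3}$$

where Val denotes the value of a matrix game and $V_0$ is continuous. The diffusion matrices of all pairs of mixed actions have uniformly Lipschitz square roots. Hence (3) obeys the comparison principle for bounded semicontinuous viscosity sub- and supersolutions, and has a unique viscosity solution $V$; see [6, Example 3.6 and Theorem 8.2].

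We fix a horizon $T$. Positive constants $c,C$ may depend on the data and on $T$, but never on $h$ or $m$. We always assume that $\tau$, and hence $h$, is sufficiently small.

## 2. Algorithms for Diffusion Games

Throughout, $m\ge0$ is an integer, $M=m+1$ and $\tau=Mh^2$.

**a) Successive Approximation**

The explicit and the implicit scheme are

$$\bar u_j=U\bar u_{j-1}\qquad\text{and}\qquad \bar u_j-\bar u_{j-1}=M(U\bar u_j-\bar u_j). \tag{4}$$

Their time steps are $\Delta=h^2$ and $\Delta=\tau$, respectively. A *supersolution* of (4) satisfies the corresponding relation with $\ge$ in place of $=$. Both schemes are monotone and consistent, and they converge uniformly to $V$ on $[0,T]$ if $\|\bar u_0-V_0\|\to0$ [2], [15]. The first solves $Th^{-2}$ matrix games per state. The second solves a whole Markov game at every time step.

**b) Policy Iteration Method**

The method of *Hoffman and Karp* [10] and its one-player version were studied on a fixed mesh in [4]. For diffusions, global rates were obtained in [11] and [9] with an uncontrolled diffusion coefficient. For fully nonlinear equations with a smooth nonlinearity, [8] proves quadratic convergence near a classical solution. All these methods repeat the improvement step until the nonlinear problem is solved.

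**c) Modified Policy Iteration Method**

Algorithm A′: for given $v_0$ and $n=0,1,\dots$, determine

Step 1. $g_{n+1}\in Y(v_n)$;

Step 2. $v_{n+1}=U_{g_{n+1}}^{M}v_n$.

Algorithm A″: for given $v_0$ and $n=0,1,\dots$, determine

Step 1. $g_{n+1}\in Y(v_n)$;

Step 2. the unique $v_{n+1}$ satisfying $v_{n+1}-v_n=M(U_{g_{n+1}}v_{n+1}-v_{n+1})$.

Algorithm B′ is A′ with $L(f_{n+1},g_{n+1})$ in place of $U_{g_{n+1}}$, where $f_{n+1}$ is optimal for $P_1$ in the same matrix games.

For one player, A′ is the method of *Puterman and Shin* [19]. Algorithm A″ is close to the $\lambda$-policy iteration of *Bertsekas and Ioffe* [3]. If only $P_2$ controls the transitions, A″ requires one linear system per time step, and in this form it is widely used in economics [1]. Linearly implicit methods have been analysed for smooth problems [16]. The monotone alternative studied in [20] solves one linear system for each control value. We know of no earlier proof that A′ or A″ converges to the viscosity solution of (3) when $\tau/h^2$ is unrestricted.

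We assume that the starting vectors $v_0=v_0^h$ satisfy, for a fixed $\xi>0$,

$$\|v_0-V_0\|\to0\ \text{ as }h\to0,\qquad Uv_0-v_0\le\xi h^2. \tag{5}$$

This holds if $v_0$ is the restriction to $S$ of a function $V_0\in C^2$, for example if $v_0=0$.

## 3. Two Estimates for Markov Chains

This section contains lattice forms of classical estimates of *Krylov* and of *Krylov and Safonov* [12], [13]. Discrete estimates of this kind are due to *Kuo and Trudinger* [14]. The methods are known, and we include proofs in order to have exactly the statements we need.

We measure space in units of $h$ and extend functions on $S$ periodically to $\mathbb Z^d$. Here $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm.

A stochastic matrix is *admissible* if each row is a convex combination of the game's transition laws at that state. A kernel on $\mathbb Z^d$ is *regular* if its steps lie in $Z$, each $z\in Z$ has probability at least $\nu/4$, and the mean step has norm at most $\Lambda h$. Put $\eta=\nu/4$ and fix $\Lambda$ large. Then, for admissible $P,P'$, the kernels

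$$P,\qquad \tfrac12(I+P),\qquad (1+\eta)P-\eta P' \tag{6}$$

are regular.

Let $X_s$ be a Markov chain with regular kernels $Q_s$. For $B\subset\mathbb Z^d\times\mathbb Z$, let $G_o(B)$ be the expected number of visits of $(X_s,s)$ to $B$, starting from the point $o$. The *$R$-box* with corner $(x,s)$ is the set of lattice points in $(x+[0,R)^d)\times[s,s+R^2)$. Put $A_0=50d$.

LEMMA 1. *There is $p\ge1$, depending only on $d,Z,\nu$, such that the following holds for integers $1\le R\le1/h$.*

(a) *If $B$ lies in a time interval of length $R^2$ and has density at most $\alpha$ in every $R$-box, then $G_o(B)\le C\alpha^{1/p}R^2$ for every $o$.*

(b) *Let $B$ be a subset of density $\alpha$ of the $R$-box with corner $(x,s)$. If $o=(x_0,s_0)$ satisfies $|x-x_0|\le R$ and $A_0R^2\le s-s_0\le AR^2$, then $G_o(B)\ge c_A\alpha^pR^2$.*

Proof: We first remove the drift. Changing the probabilities of $\pm\mathbf e_i$ by $O(h)$ makes every mean step zero. The one-step likelihood ratios are $1+O(h)$ and have mean one. Over $O(h^{-2})$ steps, the likelihood ratio therefore has bounded second moment in both directions. By the Cauchy–Schwarz inequality, each of the two values of $G_o(B)/R^2$ is at most a constant times the square root of the other. At the cost of doubling $p$, we may assume that $X$ is a martingale.

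(a) Let the time interval be $[0,R^2)$. Put $u(x,s)=G_{(x,s)}(B)$ and $\mu=\sup u$, and suppose $\mu>0$. Choose $(x_*,s_*)$ with $0\le s_*<R^2$ and $u(x_*,s_*)\ge\mu/2$. Let $\bar z=1+\max_Z|z|_2^2$ and $\gamma=\mu/(4(\bar z+1)R^2)$. For $y\in\mathbb R^d$ with $|y-x_*|_2\le R$, and for $0<\sigma<\mu/4$, consider

$$\varphi(x,s)=\gamma\big(|x-y|_2^2+\bar z(R^2-s)\big)+\sigma .$$

We have $\varphi>u=0$ at time $R^2$, and $\varphi<u$ at $(x_*,s_*)$. Take a point $(x,s)$ at which $u\ge\varphi$, with $s<R^2$ as large as possible. Then $|x-x_*|\le CR$, and

$$0<\big[Q_s(\varphi-u)(\cdot,s+1)\big](x)<\varphi(x,s)-u(x,s)+1_B(x,s)\le1_B(x,s).$$

Thus $(x,s)\in B$, and $0<\varphi-u\le C$ at $(x,s+1)$ and at every $(x+\mathbf e_i,s+1)$. For given $(x,s)$, this confines each $y_i$ to an interval of length $C/\gamma$. Given also $y$, it confines $\sigma$ to an interval of length $C$. Comparing volumes in the variables $(y,\sigma)$, we get

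$$R^d\mu\le C\alpha R^{d+2}\gamma^{-d},$$

that is, $\mu\le C\alpha^{1/(d+1)}R^2$.

(b) *Step 1.* We claim that, for $y\in\mathbb Z^d$ and integers $r\ge1$,

$$\mathsf P\{|X_n-y|\le r/4\}\ge c_A\qquad\text{if }|X_0-y|\le2r,\quad 2dr^2\le n\le Ar^2. \tag{7}$$

For bounded $r$, use a path of unit and zero steps. For large $r$, let $y_s$ move linearly from $X_0$ to $y$ in $n$ steps. Put $\zeta_s=4(X_s-y_s)/r$ and $\chi_s=(1-|\zeta_s|_2^2)^+$. Taylor's formula gives

$$\mathsf E[\chi_{s+1}^4-\chi_s^4\mid X_s]\ge r^{-2}\big(c\chi_s^2(1-\chi_s)-C\chi_s^3\big)-Cr^{-3}\ge-C'r^{-2}\chi_s^4-Cr^{-3}.$$

Hence $\mathsf E\chi_n^4\ge(1-C'r^{-2})^n-CA/r$, which proves (7).

*Step 2.* The centre of an $r$-box with corner $(x,s)$ will mean $x+\lfloor r/2\rfloor(1,\dots,1)$. Start the chain at time $s$ within $r/4$ of this centre. By Doob's inequality, its expected time in the box is at least $2cr^2$. Apply (a) to the complement of $B$ in the box. We obtain $\theta<1$ such that, if $B$ has density at least $\theta$ in the box, the expected time in that part of $B$ is at least $cr^2$. Call such a box *full*.

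*Step 3.* Consider dyadic boxes, with side $r=2^i$ and corner in $r\mathbb Z^d\times r^2\mathbb Z$. Each point of a finite set $B$ lies in a maximal full dyadic box. The parents of these boxes are not full, so their union has at least $|B|/\theta$ points.

For an integer $J>2d$, replace every such parent $I\times[s,s+r^2)$ by $I\times[s-Jr^2,s-2dr^2)$, and call the union $B^+$. Stretching each of finitely many intervals to the right by a common factor multiplies the length of their union by at most that factor, as one sees on each connected component. Applying this on every time line gives

$$|B^+|\ge\theta_1|B|,\qquad \theta_1=\frac{J-2d}{(J+1)\theta}.$$

Fix $J$ so that $\theta_1>1$.

Start at a point of $B^+$ arising from a parent of side $r$. By Steps 1 and 2, the chain spends on average at least $cr^2$ of the next $(J+1)r^2$ steps in $B$. Begin such an episode at the first visit to $B^+$, and again at the first visit after each episode ends. The episodes cover all visits to $B^+$, so $G_o(B)\ge cG_o(B^+)$.

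*Step 4.* Let $B_0=B$ and $B_{i+1}=B_i^+$. Let $n$ be the least integer with $\theta_1^n\alpha>2\cdot3^d$. Let $r_0$ be the largest power of two not exceeding $\max\{1,R/(n(J+1))\}$, and put

$$\hat\Pi=(x+[-R,2R)^d)\times[s-R^2,s+R^2).$$

We claim that some $B_i\subset\hat\Pi$, $i<n$, has a full $r_0$-box. This is clear if $r_0=1$. Otherwise, as long as there is no full $r_0$-box, all parents have side at most $r_0$. One operation then moves points by at most $r_0$ in space and $(J+1)r_0^2$ backwards in time. If this continued for $n$ operations, we would have $B_n\subset\hat\Pi$ and $|B_n|>|\hat\Pi|$, which is impossible.

The centre of the full box is within $4R$ of $x_0$. Its initial time exceeds $s_0$ by between $(A_0-2)R^2$ and $(A+1)R^2$. Apply (7) successively at the dyadic scales from the one in $[2R,4R)$ down to $r_0$. Allot $2dr^2$ steps to each scale $r$ except the first, which receives the remaining time. Together with Steps 2 and 3, this gives

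$$G_o(B)\ge c_A\,c^{\,n}(r_0/R)^Cr_0^2 .$$

Since $n\le C\log(2/\alpha)$ and $R/r_0\le Cn$, assertion (b) follows. ■

Put $q=p(d+2)$. A function $u$ is *subharmonic* on a time interval if $u(\cdot,s)\le Q_su(\cdot,s+1)$ whenever $s$ and $s+1$ belong to that interval.

LEMMA 2. *Let an $R$-box $\Pi$ and a point $o$ be as in Lemma 1(b), with $A=A_0$. Let $u\ge0$. Suppose that, for every $\sigma>0$, the chain started at $o$ visits $\Pi\cap\{u\ge\sigma\}$ with probability at most $\delta/\sigma$. Then $u\le CR^q\delta$ on $\Pi$.*

*If, moreover, $\Omega=\{|x-x'|\le r,\ s'\le s\le s'+r^2\}\subset\Pi$ for an integer $r\ge1$, and $u$ is subharmonic on $[s',s'+r^2]$, then $u(x',s')\le C(R/r)^q\delta$.*

Proof: Lemma 1(b) gives

$$|\Pi\cap\{u\ge\sigma\}|\le C(\delta/\sigma)^{1/p}R^{d+2}, \tag{8}$$

which implies the first assertion.

On $\Omega$, define $\varrho$ by $2\varrho=r-\max\{|x-x'|,\sqrt{s-s'}\}$. Let $o_1$ maximize $\varrho^qu$, and write $\varrho_1=\varrho(o_1)$ and $\mu=u(o_1)$. We may assume both are positive. Then $u\le2^q\mu$ within distance $\varrho_1$ of $o_1$ during the next $\varrho_1^2$ steps.

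We claim that $u\ge\mu/2$ at no fewer than $c\varrho_1^{d+2}$ points of $\Omega$. This is trivial for bounded $\varrho_1$. Otherwise, run the chain from $o_1$ for $r_1^2$ steps, where $r_1=\lfloor c_1\varrho_1\rfloor$, and stop it if it moves farther than $\varrho_1/2$. For a small constant $c_1$, Doob's inequality bounds the probability of stopping by $2^{-q-2}$. By subharmonicity, at each step the chain is unstopped and in $\{u\ge\mu/2\}$ with probability at least $2^{-q-2}$. Lemma 1(a) now proves the claim.

With (8), the claim gives $\mu\varrho_1^q\le C\delta R^q$. Finally, $(r/2)^qu(x',s')\le\mu\varrho_1^q$. ■

## 4. Modified Policy Iteration Method: The Loss from Freezing

For A′, let $u_0,u_1,\dots$ be all the vectors computed, so that $u_{nM}=v_n$, and put $\Delta=h^2$. The indices $nM\le j<(n+1)M$ form a *block*. Define the *velocity* and the *loss* by

$$w_j=h^{-2}\beta^{-j}(u_{j+1}-u_j),\qquad \ell_j=h^{-2}(u_{j+1}-Uu_j).$$

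For A″, put $u_j=v_j$, $\Delta=\tau$ and $\bar\beta=1/(1+\rho\tau)$. Let $w_0=h^{-2}(Uv_0-v_0)$ and $\ell_0=0$, and for $j\ge1$ let

$$w_j=\tau^{-1}\bar\beta^{-j}(v_j-v_{j-1}),\qquad \ell_j=h^{-2}(U_{g_j}v_j-Uv_j).$$

In both cases $\ell_j\ge0$. Thus $u$ is a supersolution of the corresponding scheme (4), and with $\bar u_0=v_0$,

$$u_j\ge\bar u_j. \tag{9}$$

The values of two matrix games differ by an amount between the least and the greatest difference of their entries [17, Lemma 1]. Hence, for any $v,v',g$, there are admissible $P,P'$ with

$$U_gv-U_gv'=\beta P(v-v'),\qquad Uv-Uv'=\beta P'(v-v'). \tag{10}$$

The next lemma is a pointwise form of the one-sided estimate of *Ohno and Zdrzałka* [17, Lemma 2].

LEMMA 3. *There are admissible matrices $Q_j$ with the following properties. For A′, $w_{j+1}\le Q_jw_j$, with equality if $j$ and $j+1$ lie in the same block. For A″, with $\lambda=M\beta/(M+1)$,*

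$$w_{j+1}=\lambda Q_jw_{j+1}+(1-\lambda)(w_j-\bar\beta^{-j}\ell_j). \tag{11}$$

*In both cases, (5) implies $w_j\le\xi$ for all $j$.*

Proof: For A′, if $u_{j+1}=U_gu_j$, then $u_{j+2}$ equals either $U_gu_{j+1}$ or $Uu_{j+1}\le U_gu_{j+1}$. Now apply (10). For A″, (10) and $U_{g_{j+1}}v_j=Uv_j$ give

$$\big((M+1)I-M\beta Q_j\big)(v_{j+1}-v_j)=M(Uv_j-v_j)=\tau(\bar\beta^jw_j-\ell_j).$$

This is (11). The bound on $w_j$ follows by induction. ■

Thus the velocity is a submartingale, bounded above, along the chain that runs backwards through the computation. It can therefore change appreciably only a few times. We shall show that a large set of losses would force many such changes.

For a set $B$ of pairs $(x,j)$ with $x\in S$, put $\operatorname{mes}B=h^d\Delta|B|$.

LEMMA 4. *Assume (1), (2) and (5). There is $\kappa_0>0$, depending only on $d,Z,\nu$, with the following property. Let $\varepsilon=\tau^{\kappa_0}$ and $W\ge\xi$. For either algorithm, the set*

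$$B=\{(x,j):\ j\Delta\le T,\ \ \ell_j(x)\ge\varepsilon W,\ \ w_j(x)\ge-W\}$$

*satisfies $\operatorname{mes}B\le C\varepsilon$, with $C$ independent of $W$.*

Proof: No constant in this proof depends on the rewards. Dividing the rewards and all vectors by $W$, we may assume that $W=1$ and $w\le1$.

*Algorithm A″.* Consider the chain which, at level $j$, makes $K_j$ steps with kernel $Q_j$ and then passes to level $j-1$. The $K_j$ are independent, with $\mathsf P\{K_j=i\}=(1-\lambda)\lambda^i$ for $i\ge0$. We have $M/2\le\mathsf EK_j\le M$ and $\mathsf EK_j^2\le4(\mathsf EK_j)^2$. Start at any state, at level $\lceil(T+4A_0)/\tau\rceil$.

By (11) and convexity,

$$e^{w_{j+1}}\le\lambda Q_je^{w_{j+1}}+(1-\lambda)\big(e^{w_j}-c\varepsilon1_B(\cdot,j)\big).$$

Since $0<e^w\le e$, iteration shows that the expected number of steps made from points of $B$ is at most $CM/\varepsilon$.

Let $\alpha=\operatorname{mes}B$, and let $B_j$ be the section of $B$ at level $j$. Given the $K_j$, the chain has regular kernels. In its own time, $B$ becomes a set with $\sum_jK_j|B_j|$ points per spatial period. By the Paley–Zygmund inequality, this number is at least $\alpha h^{-d-2}/4$ with probability at least $1/16$.

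By Chebyshev's inequality, with probability $1-O(\tau)$ the chain makes at least $A_0h^{-2}$ steps above level $T/\tau$, and at most $Ch^{-2}$ steps in all. When both events occur, Lemma 1(b) applies to a $1/h$-box of density at least $c\alpha$. Hence $c\alpha^ph^{-2}\le CM/\varepsilon$, that is, $\alpha^p\le C\tau/\varepsilon$. It suffices to take $\kappa_0\le1/(p+1)$.

*Algorithm A′.* We now use the chain that moves from time $j+1$ to time $j$ with kernel $Q_j$. Section 3 is applied with time reversed. Put

$$R=\lceil\varepsilon^{-p-1}\sqrt M\,\rceil,\qquad \delta=\varepsilon^{(p+2)q+p+3},$$

and take $\kappa_0$ so small that $h^2R^2\le\delta^2\varepsilon^p$. If $\varepsilon M\ge1$, put $r=\lfloor\sqrt{\varepsilon M}\rfloor$ and $s_0=A_0r^2$. Otherwise put $r=1$ and $s_0=0$. In both cases

$$r^2\ge\varepsilon M/4,\qquad (R/r)^q\delta\le C\varepsilon^{p+3}. \tag{12}$$

*Step 1: exceptional sets.* Let $n_1=36(A_0+1)R^2$. For a starting point $o$ with time between $n_1$ and $(T+1)h^{-2}$, let $Y_s$ be the value of $w$ after $s$ steps. Put

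$$\Phi(o)=\mathsf E_oe^{Y_{n_1}}-e^{Y_0},\qquad B^*=\{o:\Phi(o)\ge\delta^2\}.$$

Both $Y_s$ and $e^{Y_s}$ are submartingales, and $0<e^{Y_s}\le e$. Cover the visits to $B^*$ by successive episodes of length $n_1$, each beginning in $B^*$. Their expected number is at most $e/\delta^2$. So $G(B^*)\le en_1/\delta^2\le C\varepsilon^ph^{-2}$ from every starting point. Lemma 1(b), applied to $1/h$-boxes, gives $\operatorname{mes}B^*\le C\varepsilon$.

In each block, with first index $j_0$, tile space-time by $r$-boxes whose time intervals are $j_0+[s_1-r^2,s_1)$, with $r^2\le s_1\le M-s_0$. At most $C\varepsilon M$ indices of the block remain uncovered. The tiling and $B$ have the common spatial period $r/h$, over which we average measures.

For $\zeta=(x,j)$, put $o(\zeta)=(x,j+(36A_0+18)R^2)$. Each of the following parts of $B$ has measure at most $C\varepsilon$:

- the points with $j<18R^2$;
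- the uncovered points;
- the points in tiles where $B$ has density less than $\varepsilon$;
- the points $\zeta$ with $o(\zeta)\in B^*$.

We show that $B$ has no other points. Suppose that $\zeta=(x,j)$ is one, and let $j_0,s_1$ describe its tile.

*Step 2: the velocity is almost constant near $\zeta$.* Put $o=o(\zeta)$ and $\bar w=w(o)$. We apply Lemma 2 to the $6R$-box

$$\Pi=(x+[-3R,3R)^d)\times(j-18R^2,j+18R^2].$$

Doob's inequality gives $\sigma\mathsf P_o\{\max_{s\le n_1}e^{Y_s}\ge\sigma\}\le e^{\bar w}+\delta^2$. Since $e^w$ is subharmonic, Lemma 2 yields

$$e^{-1}\le e^{w(\zeta)}\le C(e^{\bar w}+\delta^2).$$

Hence $\bar w\ge-C$. Next, $e^y-1\ge y+\frac12(y^+)^2$ and $\mathsf E_oY_{n_1}\ge\bar w$, so

$$\mathsf E_o\big((Y_{n_1}-\bar w)^+\big)^2\le2e^{-\bar w}\Phi(o)\le C\delta^2 .$$

The maximal and minimal inequalities for submartingales now give

$$\sigma\,\mathsf P_o\Big\{\max_{s\le n_1}|Y_s-\bar w|\ge\sigma\Big\}\le2\,\mathsf E_o(Y_{n_1}-\bar w)^+\le C\delta .$$

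The function $(w-\bar w)^+$ is subharmonic at all times, and $(\bar w-w)^+$ is subharmonic within the block. Apply Lemma 2 to the first with radius $R$ and to the second with radius $r$. If $s_0=0$, use the first assertion of that lemma for the second function. By (12),

$$w_{j_0}(y)\le\bar w+C\delta\quad(|y-x|\le R),\qquad w_{j_0+s}(x)\ge\bar w-C\varepsilon^{p+3}\quad(s_0\le s<M). \tag{13}$$

*Step 3: a constant velocity excludes loss.* We perturb the transition probabilities, a device used for second-derivative estimates by *Evans* [7]. Let $g$ be the strategy of the block, and let $D_s=u_{j_0+s}-u_{j_0}$. Since $U_gu_{j_0}=Uu_{j_0}$, the two relations (10) give, for $0\le s<M$,

$$D_{s+1}=D_1+\beta P_sD_s,\qquad D_{s+1}-h^2\ell_{j_0+s}=D_1+\beta P'_sD_s .$$

The kernel $P''_s=(1+\eta)P_s-\eta P_s'$ is regular by (6), and

$$D_{s+1}=D_1-\eta h^2\ell_{j_0+s}+\beta P''_sD_s. \tag{14}$$

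Since $s_0+s_1\le M$, repeated use of (10) also gives admissible $\tilde P_i$ with

$$u_{j_0+s_0+s_1}-u_{j_0+s_0}=\beta^{s_0}\tilde P_{s_0-1}\cdots\tilde P_0D_{s_1}.$$

Let $X'$ start at $x$ and use the kernels $\tilde P_{s_0-1},\dots,\tilde P_0,P''_{s_1-1},P''_{s_1-2},\dots$ in this order. Expanding $D_{s_1}$ by (14) and dividing by $h^2\beta^{j_0+s_0}$, we obtain

$$\eta\beta^{-j_0}\sum_{i=0}^{s_1-1}\beta^i\,\mathsf E\,\ell_{j_0+s_1-1-i}(X'_{s_0+i})=\sum_{i=0}^{s_1-1}\beta^i\Big(\mathsf E\,w_{j_0}(X'_{s_0+i})-w_{j_0+s_0+i}(x)\Big). \tag{15}$$

All terms on the left are nonnegative, and $\beta^i\ge1/2$. The terms with $i<r^2$ cover the tile of $\zeta$, where $\ell\ge\varepsilon$ on a set of density at least $\varepsilon$. By Lemma 1(b), the left side is at least $c\varepsilon^{p+1}r^2\ge c'\varepsilon^{p+2}M$. If $s_0=0$, the term $i=0$ alone gives this bound.

For $s\le M$ we have $\mathsf E|X'_s-x|^2\le CM$, and hence $\mathsf P\{|X'_s-x|>R\}\le C\varepsilon^{2p+2}$. Also $w-\bar w\le C$ everywhere. By (13), the right side of (15) is at most $C\varepsilon^{p+3}M$. For small $\varepsilon$ this is a contradiction. ■

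## 5. Modified Policy Iteration Method: Convergence

The following approximate comparison principle takes the place of monotonicity.

LEMMA 5. *Assume (1), (2) and (5). Let $\Gamma\ge\xi$, and let the vectors $\varphi_j$, $j\Delta\le T$, satisfy*

$$\varphi_0\ge v_0,\qquad \varphi_j-\varphi_{j-1}\ge-\Gamma\Delta,\qquad U_g\varphi_j-\varphi_j\le\Gamma h^2\ \text{ for all }g.$$

*Suppose that $\varphi$ satisfies the supersolution inequality for (4) at every $(x,j)$ where $u_j(x)>\varphi_j(x)$. Then $u_j\le\varphi_j+C\Gamma\tau^{\kappa_0/p}$, with $C$ independent of $\varphi$ and $\Gamma$.*

Proof: Take $\varepsilon$ and $B$ from Lemma 4 with $W=4\Gamma e^{2\rho T}$, and put $\psi=u-\varphi$.

For A′, consider a state at which $\psi_{j+1}>0$. By (10), at this state,

$$\psi_{j+1}\le P\psi_j^++2\Gamma h^2,\qquad \psi_{j+1}\le P'\psi_j^++h^2\ell_j .$$

On $B$, use the first inequality. Where $\ell_j<\varepsilon W$, use the second. In the remaining case $w_j<-W$, so that $\psi_{j+1}\le\psi_j-2\Gamma h^2$. We average this with the first inequality. By (6), there are then regular kernels $Q'_j$ such that, at all states,

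$$\psi_{j+1}^+\le Q'_j\psi_j^++h^2\big(\varepsilon W+2\Gamma1_B(\cdot,j)\big).$$

Iterate, and apply Lemma 1(a) on successive time intervals of length $h^{-2}$. This gives $\psi_j^+\le C\Gamma\varepsilon^{1/p}$.

For A″, at a state where $\psi_j>0$, the difference $\psi_j-\psi_{j-1}$ is bounded above by both

$$M(P-I)\psi_j^++2\Gamma\tau\qquad\text{and}\qquad M(P'-I)\psi_j^++\tau\ell_j .$$

It is at most $-2\Gamma\tau$ if $w_j<-W$. With $\lambda'=M/(M+1)$, the same three cases give, at all states,

$$\psi_j^+\le\lambda'Q_j'\psi_j^++(1-\lambda')\psi_{j-1}^++\lambda'h^2\big(\varepsilon W+2\Gamma1_B(\cdot,j)\big).$$

Consider the corresponding chain with geometric numbers of steps, of mean $M$ per level. Then $\psi_j^+$ is at most $\varepsilon WT$ plus $2\Gamma h^2$ times the expected number of steps made from $B$.

Condition on the numbers of steps at the levels, and cut the time of the chain into $N$ intervals of length $h^{-2}$. Let $\alpha_1,\dots,\alpha_N$ be the densities of $B$ in these intervals. Then $\mathsf EN\le T+1$ and $\mathsf E\sum\alpha_i\le\operatorname{mes}B$. By Lemma 1(a) and Hölder's inequality,

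$$\psi_j^+\le\varepsilon WT+C\Gamma\,\mathsf E\sum_i\alpha_i^{1/p}\le C\Gamma\varepsilon^{1/p}.\qquad■$$

THEOREM 1. *Assume (1), (2) and (5). For algorithms A′ and A″, for any choice of optimal strategies in Step 1 and for every $T$,*

$$\max_{n\tau\le T}\|v_n-V(\cdot,n\tau)\|\to0\qquad\text{as }\tau=(m+1)h^2\to0 .$$

*No other relation between $m$ and $h$ is required.*

Proof: Take any sequence of parameters with $\tau\to0$. Since $\|U_gv\|\le\|v\|+Ch^2$, the vectors $u_j$ are bounded on bounded time intervals. Let $\overline V(x,t)$ be the upper limit of $u_j(y)$ as $\tau\to0$ and $(y,j\Delta)\to(x,t)$. By (9) and the convergence of (4), it suffices to prove $\overline V\le V$.

Lemma 3 gives $u_j\le v_0+\xi j\Delta$, so $\overline V(\cdot,0)\le V_0$. By the comparison principle, it remains to show that $\overline V$ is a viscosity subsolution of (3).

Suppose it is not. Then a smooth $\phi$ touches $\overline V$ from above at a point $(x_0,t_0)$, $t_0>0$, at which $\partial_t\phi>F[\phi]$. We may assume that $\phi>\overline V$ at all other points of $\mathbb T\times[0,t_0+1]$.

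Put $\varphi=\phi-\gamma$ with a small $\gamma>0$. The compact set $\{\overline V\ge\varphi\}$ then lies in an open subset of $\{t>0\}$ on which $\partial_t\varphi-F[\varphi]\ge\gamma$. For small $\tau$, the iterates exceed $\varphi$ only in this open set. There, by Taylor's formula and (1), the vectors $\varphi(\cdot,j\Delta)$ satisfy the supersolution inequality.

The other hypotheses of Lemma 5 hold with a fixed $\Gamma$ and the horizon $t_0+1$. Hence $\overline V(x_0,t_0)\le\phi(x_0,t_0)-\gamma$, a contradiction. ■

COROLLARY. *Assume also that $\rho>0$. There is a nondecreasing function $\omega$, independent of $h$ and $m$, with $\omega(\tau)\to0$ as $\tau\to0$, such that algorithm A′ satisfies, for all $n$,*

$$0\le v_n-U^{n(m+1)}v_0\le\omega(\tau),\qquad \|v_n-v_\beta\|\le\beta^{n(m+1)}\|v_0-v_\beta\|+\omega(\tau).$$

*In particular, for a suitable $m$ of order $h^{-2}$, any prescribed accuracy is reached on all sufficiently fine meshes in a number of iterations independent of $h$.*

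Proof: The lower bound is (9). For $n\le n_T=\lfloor T/\tau\rfloor$, the difference $v_n-U^{nM}v_0$ tends to zero uniformly, by Theorem 1. For $n\ge n_T$, Lemma 3 and the contraction property give

$$v_n\le v_{n_T}+\frac{\xi}{\rho}\beta^{n_TM},\qquad U^{nM}v_0\ge U^{n_TM}v_0-2\beta^{n_TM}\|v_0-v_\beta\|.$$

The norms $\|v_0-v_\beta\|$ are bounded, and $\beta^{nM}\le e^{-\rho n\tau}$. Letting $\tau\to0$ and then $T\to\infty$ proves the first estimate, and the second follows from it. For the last assertion, fix $\tau_0$ with $\omega(\tau_0)$ below half the prescribed accuracy, and choose $m$ so that $\tau_0/2\le\tau\le\tau_0$. ■

THEOREM 2. *Assume (1) and (2), and let $v_0$ be the restriction of $V_0\in C^2$. Suppose that either*

(a) *the coefficients $a_z^{kl}$ and $b_z^{kl}$ do not depend on $x$, or*

(b) *$V$ belongs to the parabolic Hölder class $C^{2+\alpha,1+\alpha/2}(\mathbb T\times[0,T])$, where $0<\alpha<1$.*

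*Then there is $\kappa>0$ such that, for both algorithms, $0\le u_j-\bar u_j\le C\tau^\kappa$ for $j\Delta\le T$. In case (b), also $\|u_j-V(\cdot,j\Delta)\|\le C\tau^\kappa$.*

Proof: (a) Comparison with translates in space and time shows that $\bar u$ is Lipschitz in $(x,j\Delta)$, uniformly in $h$ and $m$. For $0<\gamma\le1$, put

$$\phi_j(x)=\min_{y\in h\mathbb Z^d}\big(\bar u_j(x+y)+|y|_2^2/\gamma\big).$$

Minimizers satisfy $|y|_2\le C\gamma$, so $\bar u-C\gamma\le\phi\le\bar u$. The function $\phi$ is also uniformly Lipschitz in time.

Translation by a minimizer changes only the rewards, by at most $C\gamma h^2$. Hence $\varphi_j=\phi_j+C\gamma(1+j\Delta)$ is a supersolution of (4), with $\varphi_0\ge v_0$. If $y$ is a minimizer at $x$, then

$$\phi_j(x+hz)-\phi_j(x)\le(h^2|z|_2^2-2h\,y\cdot z)/\gamma .$$

By (1), $U_g\varphi_j-\varphi_j\le Ch^2/\gamma$ for all $g$. Lemma 5 gives $u_j-\bar u_j\le C\gamma+C\tau^{\kappa_0/p}/\gamma$. Take $\gamma=\tau^{\kappa_0/(2p)}$.

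(b) Since $h^2\le\Delta\le\tau$, Taylor's formula shows that $V\pm C\tau^{\alpha/2}t$ are a supersolution and a subsolution of (4). Apply Lemma 5 to the first, and use (9) with the second. ■

Two examples mark the limits of Theorem 1. In both, $d=1$, $Z=\{-1,0,1\}$ and $\rho=1$.

*Example 1: condition (2) cannot be omitted.* Only $P_2$ has a choice. He may rest, paying nothing. Alternatively, he may move to each neighbour with probability $1/4$, paying $h^2(\cos2\pi x-\frac12)$. Let $v_0=0$.

If $|x|<1/6$ and $v_n$ vanishes at $x$ and at both neighbours, resting is the only optimal action at $x$. Then $v_{n+1}(x)=0$ in both algorithms. Hence $v_n(0)=0$ as long as $nh<1/6$. For $\tau$ of order $\sqrt h$, the computed value at $x=0$, $t=1$ is therefore zero on all fine meshes. But the strategy of always moving shows that

$$V(0,1)\le-\tfrac12(1-e^{-1})+\frac1{1+\pi^2}<0 .$$

*Example 2: Theorem 1 is false for algorithm B′.* In every state, the game is given by Table 1. An entry $(a,r)$ means that each neighbour is reached with probability $a$ and that the reward is $h^2r$.

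Table 1.

| | $l=1$ | $l=2$ |
|---|---|---|
| $k=1$ | $(1/16,\,-1)$ | $(1/16,\,-1)$ |
| $k=2$ | $(1/4,\,0)$ | $(1/16,\,2)$ |

Conditions (1) and (2) hold. Since $U0=0$, we have $v_\beta=0$, and $V=0$ for $V_0=0$. Let $1/h\ge4$ be even and $m\ge7$. Consider

$$v(ih)=\mu+(-1)^i\theta h^2,\qquad 3\le\theta\le6 .$$

Up to a common term and the factor $h^2$, the entries of the matrix game at $ih$ are $r-4\beta a\theta(-1)^i$. For even $i$, the only optimal strategy of $P_1$ is $k=1$. For odd $i$, the only optimal pair is $k=l=2$. Thus $L(f,g)$ acts by

$$\mu\mapsto\beta\mu+\tfrac12h^2,\qquad \theta\mapsto\tfrac34\beta\theta-\tfrac32 .$$

The second map has its fixed point in $[-6,-9/2]$, and $12(3/4)^8<3/2$. After $M\ge8$ steps we therefore have $-6\le\theta\le-3$. The situation then repeats, with even and odd states interchanged.

The starting vector $v_0(ih)=3(-1)^ih^2$ satisfies (5) with $V_0=0$. Nevertheless, B′ gives $v_n=\frac12(1-\beta^{nM})+O(h^2)$. As $\tau\to0$, it converges to $\frac12(1-e^{-t})$ instead of $0$.

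## 6. Remarks

For the games considered here, the Corollary answers the question of [17] on the choice of $m$. One may take $m$ to be a small multiple of $1/(1-\beta)$, the multiple depending on the game and the accuracy. The total number of operator applications then has the same order as in successive approximation, while the number of matrix games solved per state stays bounded as $h\to0$. Example 2 shows that this recommendation does not extend to B′.

If $P_1$ has only one action, (3) is a Bellman equation. Theorem 1 then says that one linear system per time step suffices. For smooth $V_0$, the regularity needed in Theorem 2(b) is supplied in this case by the Evans–Krylov theory [12].

Lemmas 4 and 5 use no continuity of the coefficients. Continuity is needed only in Theorems 1 and 2, to identify the limit and to construct comparison functions.

The exponent $\kappa$ is small and is not claimed to be sharp. We have not proved a rate outside the two cases of Theorem 2. Nor have we treated domains with boundary, or starting vectors that violate (5).
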